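\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\T}{\mathrm T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}

\title{Efficient $L_p$ Calibration for Imperfect Computer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration parameter of an imperfect computer model is defined by minimizing a norm of the model discrepancy. Tuo and Wu (2015) prove root-$n$ normality and semiparametric efficiency for the $L_2$ norm, and conjecture that the root-$n$ rate is lost under norms not equivalent to it. We settle this question for the $L_p$ norms, $1\le p\le\infty$, at smooth and nondegenerate discrepancies. The theorem of Tuo and Wu extends to every $3/2<p<\infty$, so the conjecture fails there. The conjecture holds for $1\le p\le 3/2$ and for $p=\infty$. At $p=3/2$ efficient estimation is possible at rate $(\log n/n)^{1/2}$, and we find the optimal variance. We also obtain the minimax rates, which show that root-$n$ estimation with $p\ne2$ in dimension $d$ requires H\"older smoothness at least $(d+9-4p)/4$.
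\end{abstract}

\section{Introduction}

A computer model of a physical system usually has inputs that cannot be measured, and calibration chooses them from physical data. Since Kennedy and O'Hagan (2001) it has been standard to allow the model to be imperfect, so that no choice of inputs reproduces the system. The target of calibration then needs a definition. Tuo and Wu (2015, 2016) take it to be the minimizer of a norm of the discrepancy between system and model.

The main theorem of Tuo and Wu (2015) concerns the $L_2$ norm. Their estimator is asymptotically normal at rate $n^{-1/2}$, and it is semiparametric efficient under normal errors. They remark that these results persist for equivalent norms. They conjecture that for other norms, such as $L_\infty$, no estimator converges at rate $n^{-1/2}$. The choice of norm matters in practice. An $L_p$ norm with small $p$ discounts a localized failure of the model, while a large $p$ guards against it.

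Most later theory keeps the $L_2$ target. It includes other frequentist and Bayesian estimators (Wong, Storlie and Lee, 2017; Tuo, 2019; Xie and Xu, 2021), binary responses (Sung et al., 2020), and weaker conditions for linear functionals of kernel ridge regression (Tuo and Zou, 2024). Zhang and Wang (2024) obtain root-$n$ efficiency for Sobolev Hilbert norms under additional conditions. For all these norms the equation defining the target is linear in the true process. For $L_p$ with $p\neq2$ it is nonlinear, and in general singular on the unknown set where the discrepancy vanishes.

The closest work on such singularities is Chen and Gao (2025). They obtain the rate $n^{-\alpha/(2\alpha+1)}$ for an integral over an upper level set of a regression function of sufficiently high smoothness $\alpha$. Our estimating equation for $p=1$ is an integral of this type, and our first-order rate for $p=1$ is theirs. Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020) estimate an $L_p$ norm over a whole smoothness ball. Their problem includes nearly vanishing functions and has different rates.

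In this article we extend the theorem of Tuo and Wu to the $L_p$ norms and determine where the extension stops. Suppose the true process has H\"older smoothness $\alpha$ in $d$ variables, with $d<\min(4\alpha,2\alpha^2-\alpha)$, and the discrepancy crosses zero transversally. For $1\le p<\infty$ we show that the local minimax rate is $r_n=\max(r_{1,n},r_{2,n})$, where
\begin{equation}\label{rates}
r_{1,n}=\begin{cases}
n^{-1/2}, & p>3/2,\\
(\log n/n)^{1/2}, & p=3/2,\\
n^{-\frac{\alpha+p-1}{2\alpha+1}}, & p<3/2,
\end{cases}
\qquad
r_{2,n}=\begin{cases}
n^{-\frac{2(2\alpha+p-2)}{4\alpha+d+1}}, & p\ne2,\\
0, & p=2.
\end{cases}
\end{equation}
When $p\ge3/2$ and $r_{2,n}=o(n^{-1/2})$, our estimator is asymptotically normal for errors with finite variance, and efficient for normal errors. The case $p=2$ gives the limit law of Tuo and Wu. For $p=\infty$ the rate is $n^{-\alpha/(2\alpha+d)}$ under a nondegenerate alternation condition.

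Several of our tools are borrowed. Estimating a Taylor expansion around a pilot goes back to Ibragimov, Nemirovski and Khasminskii (1987); see also Robins et al.\ (2008). We use the sample-splitting form in Koltchinskii and Li (2023). Zhou, Li and Zhang (2021) smooth a singular function before expanding it. The random-sign lower bound follows Bickel and Ritov (1988) and Birg\'e and Massart (1995). To reach the exact rate we split the singularity into dyadic pieces with vanishing moments, and choose a separate bandwidth for each piece and each Taylor order.

Section 2 defines the $L_p$ projection and its estimator. Section 3 proves normality, efficiency and rate optimality for finite $p$. Section 4 treats $p=\infty$, Section 5 works out an example, and Section 6 lists what remains open.

\section{$L_p$ Projection for Systems with Noisy Physical Experiments}

Let $\Omega\subset\mathbf R^d$ be convex and compact with nonempty interior. Write $\mu$ for the uniform distribution on $\Omega$ and $\|\cdot\|_p$ for the norm of $L_p(\mu)$. The physical data are
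\[
y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n,
\]
where $\zeta$ is the true process. The computer output is $y^s(x,\theta)$, with $\theta$ in a compact set $\Theta\subset\mathbf R^q$. We treat $y^s$ as known, and discuss emulators at the end of Section 3.2. The \emph{$L_p$ projection} of a function $f$ is
\begin{equation}\label{proj}
\theta^*(f)=\argmin_{\theta\in\Theta}\|\delta_{f,\theta}\|_p,\qquad \delta_{f,\theta}=f-y^s(\cdot,\theta),
\end{equation}
and the target is $\theta^*(\zeta)$.

Until Section 4, $p$ is finite. Put $\varphi(t)=\sgn(t)|t|^{p-1}$, $g_\theta=\partial y^s(\cdot,\theta)/\partial\theta$, and
\[
S(f,\theta)=\int\varphi(\delta_{f,\theta})\,g_\theta\,d\mu,\qquad
H(f,\theta)=-\frac{\partial S}{\partial\theta^\T}(f,\theta).
\]
Lemma \ref{le:S} will show that $-S$ and $H$ are the gradient and Hessian of $\|\delta_{f,\theta}\|_p^p/p$. Formally, the derivative of $S$ in $f$ is integration against $(p-1)|\delta_{f,\theta}|^{p-2}g_\theta$. Near a simple zero of the discrepancy, $|\delta_{f,\theta}|^{p-2}$ is square integrable exactly when $p>3/2$. This is the source of the first threshold.

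The space $C^\alpha$ consists of the functions whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha+1-\lceil\alpha\rceil$. We use the standard inequalities (H\"ormander, 1976, Appendix A)
\begin{align}
\|f_1f_2\|_{C^\alpha}&\le C\big(\|f_1\|_{C^\alpha}\|f_2\|_\infty+\|f_1\|_\infty\|f_2\|_{C^\alpha}\big),\label{prod}\\
\|\nabla^kf\|_\infty&\le C\|f\|_\infty^{1-k/\alpha}\|f\|_{C^\alpha}^{k/\alpha},\qquad k<\alpha.\label{interp}
\end{align}
For $\alpha>1$ we also use two facts from the same source. Composition with a map of bounded $C^\alpha$ norm is a bounded operator on $C^\alpha$. The inverse of such a map has bounded $C^\alpha$ norm if its derivative is bounded. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. Inequalities involving $n$ are asserted for large $n$.

\subsection{$L_p$ Calibration}

Set
\[
b_0=n^{-1/(2\alpha+d)},\qquad w_0=n^{-1/(2\alpha+1)},\qquad \varepsilon=b_0^\alpha\log^2n .
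\]
The construction uses integers $R,J\ge2$, fixed in Section 3.1, that depend only on $(p,\alpha,d)$. Split the data into $J(R+1)$ blocks of size $N$ and one remaining block, where $n/\log n\le N\le n/\{2J(R+1)\}$. Fix a $C^\infty$ function $\chi:\mathbf R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. For a vector argument, $\chi$ means the product over coordinates.

\emph{Kernel.} Let $K$ be the reproducing kernel in $L_2(\mu)$ of the polynomials of degree less than $\alpha$, with $K(x,u)=0$ for $u\notin\Omega$. For $0<b\le1$ let $K_b(x,z)=b^{-d}K(x,x+(z-x)/b)$. By convexity of $\Omega$,
\[
K_bf(x):=\int K_b(x,z)f(z)\,\mu(dz)=\int K(x,u)f((1-b)x+bu)\,\mu(du).
\]
Thus $K_b$ is bounded on $L_\infty$ and on $C^\alpha$ uniformly in $b$. It reproduces polynomials of degree less than $\alpha$, so
\begin{equation}\label{kernel}
\|K_bf-f\|_\infty\le Cb^\alpha\|f\|_{C^\alpha},\qquad |K_b(x,z)|\le Cb^{-d}\,1\{|x-z|\le Cb\}.
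\end{equation}

\emph{Pilot.} We use medians of means (Nemirovski and Yudin, 1983). Divide one block into $\lceil8(d+1)\log n\rceil$ groups of nearly equal size. At each point $x$ of a $1/n$-net of $\Omega$ with $O(n^d)$ points, take the median of the group averages of $K_{b_0}(x,x_i)y_i$. Among the functions within $\varepsilon/3$ of these medians on the net, let $\hat\zeta$ be one whose $C^\alpha$ norm exceeds the infimum by at most one.

\emph{Decomposition of $\varphi$.} Let $P$ be the orthogonal projection of $\varphi$ onto the polynomials of degree at most $2\alpha+1$ in $L_2(\chi(2t)\,dt)$. Define
\[
\varphi_1(t)=\varphi(t)-\chi(2t)\{\varphi(t)-P(t)\},\qquad \varphi_w(t)=w^{p-1}\varphi_1(t/w).
\]
Then $\varphi_w$ is $C^\infty$, equals $\varphi$ outside $[-w/2,w/2]$, and satisfies
\begin{equation}\label{phider}
|\varphi_w^{(j)}(t)|\le C_j(|t|+w)^{p-1-j}.
\end{equation}
Call a bounded function \emph{oscillating} if it is supported in $[-1,1]$ and orthogonal to all polynomials of degree at most $2\alpha+1$. The functions $\varphi-\varphi_1$ and $\Psi=\varphi_1-\varphi_2$ are oscillating, and so are the derivatives of $\Psi$.

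Let $\cW=\{w_0,2w_0,4w_0,\dots,\bar w\}$, where $1/2<\bar w\le1$. Put $\psi_{\bar w}=\varphi_{\bar w}$, and for $w<\bar w$ put
\[
\psi_w(t)=\varphi_w(t)-\varphi_{2w}(t)=w^{p-1}\Psi(t/w).
\]
Then $\varphi_{w_0}=\sum_{w\in\cW}\psi_w$. Define $b(w)$ as the solution of
\begin{equation}\label{balance}
b^\alpha(b\wedge w)^\alpha=(nw)^{-1/2}(nb^d)^{-1/2},
\end{equation}
and for $j\ge2$ let
\[
b_j(w)=\min\big\{b_0,\ b(w)(w/\varepsilon)^{(j-2)/(2\alpha)}\big\}.
\]

\emph{Estimation of $S$.} Given a function $f$, a value $\theta$ and disjoint blocks $I_0,\dots,I_R$, write $\delta=\delta_{f,\theta}$, $\tilde y_i=y_i-f(x_i)$, and
\[
a_{j,w}=\frac{\psi_w^{(j)}(\delta)\,g_\theta}{j!},\qquad
\hat h_{l,b}(x)=\frac1N\sum_{i\in I_l}K_b(x,x_i)\tilde y_i\quad(l\ge1).
\]
For $2\le j\le R$ and $b=b_j(w)$ let
\[
T_{j,w}=\frac jN\sum_{i\in I_j}a_{j,w}(x_i)\tilde y_i\prod_{l=1}^{j-1}\hat h_{l,b}(x_i)
-(j-1)\int a_{j,w}\prod_{l=1}^j\hat h_{l,b}\,d\mu .
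\]
We estimate $S(\zeta,\theta)$ by
\begin{equation}\label{Shat}
\hat S(f,\theta)=\int\varphi_{w_0}(\delta)g_\theta\,d\mu
+\frac1{|I_0|}\sum_{i\in I_0}\varphi'_{w_0}(\delta(x_i))g_\theta(x_i)\tilde y_i
+\sum_{j=2}^R\sum_{w\in\cW}T_{j,w}.
\end{equation}

\emph{The estimator.} Start from $\theta^{(0)}=\theta^*(\hat\zeta)$ and $\hat H=H(\hat\zeta,\theta^{(0)})$, and iterate
\[
\theta^{(k)}=\theta^{(k-1)}+\hat H^{-1}\hat S_k,\qquad k=1,\dots,J.
\]
Here $\hat S_k$ is $\hat S(\hat\zeta,\theta^{(k-1)})$ computed from unused blocks. In the last step, $I_0$ is the large remaining block. The \emph{$L_p$ calibration} is $\hat\theta_n=\theta^{(J)}$. If a step is undefined we return a fixed point of $\Theta$; this will have probability tending to zero.

\section{Asymptotic Results for $L_p$ Calibration}

We work in neighborhoods $\cF(\eta)=\{\zeta:\|\zeta-\zeta_0\|_{C^\alpha}\le\eta\}$ of a reference process $\zeta_0$. Write $\theta_0=\theta^*(\zeta_0)$, $\delta_0=\delta_{\zeta_0,\theta_0}$, $g_0=g_{\theta_0}$ and $H_0=H(\zeta_0,\theta_0)$. The conditions of the first group parallel those of Tuo and Wu (2015).

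\begin{itemize}
\item[A1:] The $x_i$ are i.i.d.\ with law $\mu$. The $e_i$ are i.i.d., independent of the $x_i$, with mean zero and variance $\sigma^2\in(0,\infty)$.
\item[A2:] For $f=\zeta_0$ the minimizer in (\ref{proj}) is unique and lies in the interior of $\Theta$.
\item[A3:] The function $y^s$ is continuous. For a closed ball $U$ centered at $\theta_0$, its first two derivatives in $\theta$ are continuous on $\Omega\times U$, and the second is Lipschitz in $\theta$ uniformly in $x$.
\item[A4:] $H_0$ is invertible.
\end{itemize}

The second group concerns smoothness in $x$ and the zeros of the discrepancy.

\begin{itemize}
\item[B1:] $\zeta_0\in C^\alpha$ and $\sup_{\theta\in U}(\|y^s(\cdot,\theta)\|_{C^\alpha}+\|g_\theta\|_{C^\alpha})<\infty$.
\item[B2:] $d<\min(4\alpha,2\alpha^2-\alpha)$.
\item[B3:] For each zero $x\in\Omega$ of $\delta_0$ there is a $C^\infty$ diffeomorphism $\kappa$ from a neighborhood of $[-1,1]^d$ onto an open subset of $\mathbf R^d$, with $\kappa(0)=x$, such that $[-1,1]^d\cap\kappa^{-1}(\Omega)$ has the form $[-1,1]\times D$ and $\partial_1(\delta_0\circ\kappa)>0$ on this set.
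\end{itemize}

At an interior zero, B3 only asks that $\nabla\delta_0\ne0$. The zero set may also meet the boundary. If the boundary is smooth, a nonzero tangential derivative suffices. If $\Omega$ is a polytope, a nonzero derivative along the smallest face containing $x$ suffices.

Condition B2 implies $\alpha>1$ and $\varepsilon/w_0\le n^{-c}$. For $d\ge3$ it holds whenever $\alpha>d/2$, and for $d\ge10$ it reads $\alpha>d/4$. Conditions A1--A4 and B1--B3 are in force throughout this section unless stated otherwise.

\subsection{Asymptotic Results for $\hat\zeta$ and $\hat S$}

Let $L=\|\zeta_0\|_{C^\alpha}+2$.

\begin{lemma}\label{le:pilot}
Assume only A1 and $\zeta_0\in C^\alpha$ for some $\alpha>0$. With probability tending to one uniformly over $\zeta\in\cF(1)$, we have $\|\hat\zeta\|_{C^\alpha}\le L$ and $\|\hat\zeta-\zeta\|_\infty\le\varepsilon$.
\end{lemma}

\begin{proof}
By (\ref{kernel}), each group average has bias $O(b_0^\alpha)$ and variance at most $C\log^2n/(nb_0^d)=Cb_0^{2\alpha}\log^2n$. It is therefore within $\varepsilon/3$ of $\zeta(x)$ with probability at least $3/4$. By Hoeffding's inequality the median fails to be so with probability at most $n^{-d-1}$. Hence, with probability $1-O(1/n)$, $\zeta$ is a candidate in the definition of $\hat\zeta$. In that case $\|\hat\zeta\|_{C^\alpha}\le L$, and $|\hat\zeta-\zeta|\le2\varepsilon/3$ on the net. Leaving the net adds $O(n^{-(\alpha\wedge1)})=o(\varepsilon)$.
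\end{proof}

For a small $\rho>0$ let
\[
\cN=\{(f,\theta):\|f\|_{C^\alpha}\le L,\ \|f-\zeta_0\|_\infty\le\rho,\ |\theta-\theta_0|\le\rho\}.
\]

\begin{lemma}\label{le:zero}
For small enough $\rho$ the following hold uniformly over $(f,\theta)\in\cN$, with $\delta=\delta_{f,\theta}$.

(i) The images under $\delta$ of $\mu$ and of $g_\theta g_\theta^\T d\mu$ have bounded densities on $[-\rho,\rho]$. The second density, evaluated at $t$, tends to
\[
\Gamma:=\lim_{u\downarrow0}\frac1{2u}\int_{|\delta_0|\le u}g_0g_0^\T\,d\mu
\]
as $\|f-\zeta_0\|_\infty+|\theta-\theta_0|+|t|\to0$.

(ii) If $\Xi$ is oscillating, $F\in C^\alpha$ and $0<w\le1$, then
\[
\Big|\int\Xi(\delta/w)F\,d\mu\Big|\le C\|\Xi\|_\infty\,w^\alpha\big(\|F\|_\infty+w\|F\|_{C^\alpha}\big).
\]
\end{lemma}

\begin{proof}
Cover the zero set of $\delta_0$ by finitely many sets $\kappa((-1/2,1/2)^d)$ from B3, and take a subordinate smooth partition of unity on a neighborhood of the zero set. For small $\rho$ this neighborhood contains $\{|\delta|\le\rho\}$. By (\ref{interp}), we also have $\partial_1(\delta\circ\kappa)\ge c>4\rho$ in every chart.

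Consider one chart, with partition function $\pi$, and one line $u\mapsto\kappa(u,z)$, $z\in D$. Suppose the line contains a point with $\pi\ne0$ and $|\delta|\le\rho$; other lines contribute nothing. The slope bound shows that the range of $\delta$ on the line contains $[-\rho,\rho]$. The inverse $u(t,z)$ is then bounded in $C^\alpha[-\rho,\rho]$. Substituting $t=\delta$, we find that the image of $F\,d\mu$ has a density on $[-\rho,\rho]$ equal to a finite sum of terms
\[
\int_D A(t,z)\,\partial_tu(t,z)\,dz,\qquad
A(t,z)=\frac{\{(F\pi)\circ\kappa\}\,|\det\nabla\kappa|}{\mathrm{Vol}(\Omega)}\bigg|_{(u(t,z),z)} .
\]
Part (i) follows by dominated convergence, because $\delta\to\delta_0$ in $C^1$ by (\ref{interp}).

For (ii) we may assume $w\le\rho$. Let $P_1$ and $P_2$ be the Taylor polynomials at $t=0$ of $A$ and $\partial_tu$, of degrees $\lceil\alpha\rceil-1$ and $\lceil\alpha\rceil-2$. For $|t|\le w$,
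\[
|A\,\partial_tu-P_1P_2|\le|A|\,|\partial_tu-P_2|+|A-P_1|\,|P_2|
\le C\big(w^{\alpha-1}\|F\|_\infty+w^\alpha\|F\|_{C^\alpha}\big).
\]
Since $\int\Xi(t/w)P_1P_2\,dt=0$, integrating over $|t|\le w$ and over $z$ proves (ii).
\end{proof}

Part (i) and the identity $n^{-1/2}=w_0^{\alpha+1/2}$ give, for $w_0\le w\le1$,
\begin{equation}\label{basic}
\big\|(|\delta|+w_0)^{p-2}\big\|_2\le C\sqrt n\,r_{1,n},\qquad
n^{-1/2}w^{p-3/2}\le r_{1,n},\qquad w_0^{\alpha+p-1}\le r_{1,n}.
\end{equation}

\begin{lemma}\label{le:S}
Let $\gamma=\min(\alpha-1,1)/3$. For small enough $\rho$, the matrix $H$ exists on $\cN$, and there
\begin{align}
\Big|S(f,\theta)-\int\varphi_w(\delta_{f,\theta})g_\theta\,d\mu\Big|&\le Cw^{\alpha+p-1},\qquad 0<w\le 1,\label{moll}\\
|H(f,\theta)-H(f',\theta')|&\le C(\|f-f'\|_\infty+|\theta-\theta'|)^\gamma .\label{Hhol}
\end{align}
If $\|f\|_{C^\alpha}\le L$ and $\|f-\zeta_0\|_\infty$ is small enough, then $\theta^*(f)$ is unique and within $\rho/2$ of $\theta_0$. For such $f,f'$ and $|\theta-\theta_0|\le\rho$,
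\begin{equation}\label{mean}
S(f,\theta)=\bar H\{\theta^*(f)-\theta\},\qquad |\theta^*(f)-\theta^*(f')|\le C\|f-f'\|_\infty .
\end{equation}
Here $\bar H$ is the average of $H(f,\cdot)$ over the segment from $\theta$ to $\theta^*(f)$, and its eigenvalues lie in $[c,C]$.
\end{lemma}

\begin{proof}
Lemma \ref{le:zero}(ii) with $\Xi=\varphi-\varphi_1$ gives (\ref{moll}). Hence
\[
S=\int\varphi_1(\delta)g_\theta\,d\mu+\sum_{w=1/2,1/4,\dots}w^{p-1}\int\Psi(\delta/w)g_\theta\,d\mu .
\]
The derivative in $\theta$ of the term indexed by $w$ is
\[
-w^{p-2}\int\Psi'(\delta/w)g_\theta g_\theta^\T\,d\mu+w^{p-1}\int\Psi(\delta/w)\frac{\partial g_\theta}{\partial\theta^\T}\,d\mu .
\]
By Lemma \ref{le:zero} it is $O(w^{\alpha+p-2}+w^p)=O(w^{3\gamma})$, so the series can be differentiated termwise. The same derivative is Lipschitz in $(f,\theta)$ with constant $Cw^{-2}$. The bound $\sum_w\min(w^{3\gamma},tw^{-2})\le Ct^\gamma$ now proves (\ref{Hhol}).

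The gradient of $\|\delta_{f,\theta}\|_p^p/p$ is $-S$ by dominated convergence; for $p=1$ we use $\mu\{\delta=0\}=0$. By A2 and A4, $H_0$ is positive definite. After shrinking $\rho$, the eigenvalues of $H$ lie in $[c,C]$ on $\cN$. By A2 and compactness, every minimizer in (\ref{proj}) is near $\theta_0$ when $f$ is near $\zeta_0$. This gives uniqueness, and the first part of (\ref{mean}) follows from $S(f,\theta^*(f))=0$.

Finally let $t=\|f-f'\|_\infty$. Since $\varphi$ is monotone, and Lipschitz on compact sets not containing zero, Lemma \ref{le:zero}(i) gives
\begin{equation}\label{Slip}
|S(f,\theta)-S(f',\theta)|\le Ct+C\int_{-\rho}^\rho\{\varphi(u+t)-\varphi(u-t)\}\,du\le Ct .
\end{equation}
Taking $\theta=\theta^*(f')$ proves the second part of (\ref{mean}).
\end{proof}

Fix $R\ge2$ so that $(\varepsilon/w_0)^{R+1}\le1/n$. The next result is the main estimate.

\begin{proposition}\label{pr:S}
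Let $(f,\theta)$ and $(\zeta,\theta)$ belong to $\cN$, with $\|\zeta-f\|_\infty\le\varepsilon$. Then
\[
\hat S(f,\theta)-S(\zeta,\theta)=\frac1{|I_0|}\sum_{i\in I_0}e_i\,\varphi'_{w_0}(\delta_{f,\theta}(x_i))\,g_\theta(x_i)+\Delta_n,
\]
where, uniformly,
\[
(E|\Delta_n|^2)^{1/2}\le Cw_0^{\alpha+p-1}+C(n/N)^{R/2}\big(r_{2,n}+n^{-c}r_{1,n}\big).
\]
\end{proposition}

\begin{proof}
Put $h=\zeta-f$ and $\delta=\delta_{f,\theta}$. By (\ref{moll}), (\ref{phider}) and Taylor's formula,
\[
S(\zeta,\theta)=\sum_{j=0}^R\sum_{w\in\cW}\int a_{j,w}h^j\,d\mu+O(w_0^{\alpha+p-1}+1/n).
\]
The terms with $j=0$ add up to the first term of (\ref{Shat}). In the second term of (\ref{Shat}), write $\tilde y_i=e_i+h(x_i)$. The part containing $h$ is unbiased for the terms with $j=1$, and by (\ref{basic}) its standard deviation is at most $C\varepsilon(n/N)^{1/2}r_{1,n}$. If $p=2$, then $\varphi_w=\varphi$, all terms with $j\ge2$ vanish, and the proof is complete.

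Let $p\ne2$. Fix $j\ge2$ and $w\in\cW$, and write $a=a_{j,w}$ and $b=b_j(w)$. Then $b^\alpha\le\varepsilon\le w$, and Lemma \ref{le:zero}(i) gives
\[
\|a\|_1\le Cw^{p-j},\qquad \|a\|_2\le Cw^{p-j-1/2}.
\]

First we bound the bias. With $h_b=K_bh$, independence of the blocks gives $\int ah^j\,d\mu-ET_{j,w}=\int aQ\,d\mu$, where
\[
Q=h^j-jhh_b^{j-1}+(j-1)h_b^j=(h-h_b)^2\sum_{m=0}^{j-2}(m+1)h_b^mh^{j-2-m}.
\]
By (\ref{kernel}) and (\ref{prod}), $\|Q\|_\infty\le C\varepsilon^{j-2}b^{2\alpha}$ and $\|Q\|_{C^\alpha}\le C\varepsilon^{j-2}b^\alpha$. If $b\le w$, we bound the bias by $\|a\|_1\|Q\|_\infty$. If $b>w$, then $w<\bar w$, and Lemma \ref{le:zero}(ii) with $\Xi=\Psi^{(j)}$ and $F=g_\theta Q$ bounds it by $Cw^{p-1-j+\alpha}\varepsilon^{j-2}(b^{2\alpha}+wb^\alpha)$. In both cases
\begin{equation}\label{bias}
\Big|ET_{j,w}-\int ah^j\,d\mu\Big|\le Cw^{p-j}\varepsilon^{j-2}b^\alpha(b\wedge w)^\alpha .
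\end{equation}

Next we bound the variance of each coordinate. Put $\nu=\varepsilon+(Nb^d)^{-1/2}$, so that $E\hat h_{l,b}(x)^2\le C\nu^2$ for all $x$. By (\ref{kernel}) and Schur's test, the adjoint of $K_b$ is bounded on $L_2(\mu)$. Thus $\mathrm{Var}(\int F\hat h_{l,b}\,d\mu)\le C\|F\|_2^2/N$ for every fixed $F$. The Efron--Stein inequality bounds the variance of a function of independent blocks by the sum of its expected conditional variances given all blocks but one. It yields
\begin{equation}\label{ES}
\mathrm{Var}\Big(\int F\prod_{l=1}^k\hat h_{l,b}\,d\mu\Big)\le C\|F\|_2^2\,\nu^{2(k-1)}/N .
\end{equation}
This applies directly to the second term of $T_{j,w}$. Given $I_1,\dots,I_{j-1}$, the first term has a conditional variance whose expectation is at most $C\|a\|_2^2\nu^{2(j-1)}/N$. Its conditional mean is covered by (\ref{ES}) with $F=jah$ and $k=j-1$. The standard deviation of $T_{j,w}$ is therefore at most
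\begin{equation}\label{sd}
C(n/N)^{R/2}\,w^{p-j}(nw)^{-1/2}\big\{\varepsilon^{j-1}+(nb^d)^{-(j-1)/2}\big\}.
\end{equation}

It remains to sum these bounds; we omit the factor $(n/N)^{R/2}$. By (\ref{basic}), the part of (\ref{sd}) containing $\varepsilon^{j-1}$ is at most $Cr_{1,n}\varepsilon/w_0$. Its sum over the $O(\log n)$ pairs $(j,w)$ is $O(n^{-c}r_{1,n})$. This also covers the other part when $b=b_0$, because $(nb_0^d)^{-1/2}\le\varepsilon$. Define
\[
\mathcal E(w)=w^{p-2}b(w)^\alpha\{b(w)\wedge w\}^\alpha,\qquad
\Lambda(w)=w^{-1}\{nb(w)^d\}^{-1/2}(\varepsilon/w)^{d/(2\alpha)} .
\]
The definition of $b_j(w)$ makes (\ref{bias}) at most $C\mathcal E(w)$. When $b<b_0$, (\ref{balance}) shows that the second part of (\ref{sd}) is at most
\[
C\mathcal E(w)\,w^{2-j}\{nb(w)^d\}^{-(j-2)/2}(\varepsilon/w)^{d(j-1)(j-2)/(4\alpha)}\le C\mathcal E(w)\Lambda(w)^{j-2}.
\]

Put $w_1=n^{-2/(4\alpha+d+1)}\in[w_0,1]$. Solving (\ref{balance}) gives
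\[
b(w)=(n^2w^{2\alpha+1})^{-1/(2\alpha+d)}\ \text{ on }[w_0,w_1],\qquad
b(w)=(n^2w)^{-1/(4\alpha+d)}\ \text{ on }[w_1,1].
\]
In particular $b(w_0)=b_0$ and $b(w_1)=w_1$. On each interval $\mathcal E$ and $\Lambda$ are multiples of a power of $w$, so they are largest at an endpoint.

We claim that $\Lambda\le1$. We have $\Lambda(w_0)\le(\varepsilon/w_0)^{1+d/(2\alpha)}\le1$, and $\Lambda(1)\le1$ because $d<4\alpha$. The inequality $d<2\alpha^2-\alpha$ is equivalent to $\alpha/(2\alpha+d)>(\alpha+1)/(4\alpha+d+1)$, so $\varepsilon\le w_1^{(\alpha+1)/2}$. Consequently
\[
\Lambda(w_1)\le w_1^{(4\alpha-3-d)/4+d(\alpha-1)/(4\alpha)}=w_1^{(4\alpha-3-d/\alpha)/4}\le1,
\]
since $d/\alpha<2\alpha-1<4\alpha-3$. This proves the claim.

Finally,
\[
\mathcal E(w_0)=w_0^{\alpha+p-1}\frac{b_0^\alpha}{w_0}\le n^{-c}r_{1,n},\qquad
\mathcal E(w_1)=r_{2,n},\qquad
\mathcal E(1)=n^{-\frac{4\alpha}{4\alpha+d}}\le n^{-c}r_{1,n}.
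\]
On each interval the values $\mathcal E(w)$, $w\in\cW$, form a geometric progression whose ratio does not depend on $n$. If the ratio differs from one, their sum is at most a constant times the larger endpoint value. If it equals one, their sum is at most $C\log n$ times the value at $w_0$ or at $1$. Hence $\sum_{w\in\cW}\mathcal E(w)\le C(r_{2,n}+n^{-c}r_{1,n})$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{proposition}\label{pr:newton}
Let $\bar r_n=(n/N)^{R/2}r_n$. There are $J=J(p,\alpha,d)$ and $\eta>0$ such that, uniformly over $\zeta\in\cF(\eta)$, both $\theta^{(J-1)}$ and $\hat\theta_n$ equal $\theta^*(\zeta)+O_p(\bar r_n)$, and
\[
\hat\theta_n-\theta^*(\zeta)=\hat H^{-1}\{\hat S_J-S(\zeta,\theta^{(J-1)})\}+O_p(n^{-c}\bar r_n).
\]
\end{proposition}

\begin{proof}
Let $D_k=\theta^{(k)}-\theta^*(\zeta)$. Lemmas \ref{le:pilot} and \ref{le:S} give $D_0=O_p(\varepsilon)$. While the iterates stay within $\rho$ of $\theta_0$, (\ref{mean}) gives
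\[
D_k=(I-\hat H^{-1}\bar H_k)D_{k-1}+\hat H^{-1}\{\hat S_k-S(\zeta,\theta^{(k-1)})\},
\]
where $\bar H_k$ is the corresponding averaged Hessian. By (\ref{Hhol}), $|I-\hat H^{-1}\bar H_k|\le C(\varepsilon+|D_{k-1}|)^\gamma$. Conditionally on the earlier blocks, Proposition \ref{pr:S} and (\ref{basic}) show that the last term is $O_p(\bar r_n)$.

Choose $c_0=c_0(p,\alpha,d)>0$ with $\varepsilon+r_n\log^Rn=o(n^{-c_0})$. By induction $D_k=O_p(n^{-c_0})$, so the iterates stay within $\rho$ of $\theta_0$ with probability tending to one. The recursion then gives $D_k=O_p(n^{-k\gamma c_0}+\bar r_n)$. Take $J$ with $(J-1)\gamma c_0\ge1$.
\end{proof}

\subsection{Asymptotic Normality}

For $p\ge3/2$ define $\Sigma_p=\sigma^2H_0^{-1}W_pH_0^{-1}$, where
\[
W_p=(p-1)^2\int|\delta_0|^{2p-4}g_0g_0^\T\,d\mu\quad(p>3/2),\qquad W_{3/2}=\frac{\Gamma}{4\alpha+2}.
\]

\begin{lemma}\label{le:var}
Let $(f_n,\theta_n)\in\cN$ satisfy $\|f_n-\zeta_0\|_\infty+|\theta_n-\theta_0|\to0$, and put $k_n=\varphi'_{w_0}(\delta_{f_n,\theta_n})g_{\theta_n}$. If $p>3/2$, then $k_n\to\varphi'(\delta_0)g_0$ in $L_2(\mu)$. For every $p\ge3/2$,
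\[
(nr_{1,n}^2)^{-1}\int k_nk_n^\T\,d\mu\to W_p,\qquad \|k_n\|_\infty\le Cw_0^{-1/2}.
\]
\end{lemma}

\begin{proof}
The last bound follows from (\ref{phider}). Let $p>3/2$ and fix a small $t>0$. The convergence of $k_n$ is uniform on $\{|\delta_0|\ge t\}$. On the complement, the squares of $k_n$ and of its limit have integrals $O((t+w_0)^{2p-3})$ by Lemma \ref{le:zero}(i). Letting $t\to0$ gives convergence in $L_2(\mu)$.

Let $p=3/2$, and let $\Gamma_n(t)$ be the matrix density in Lemma \ref{le:zero}(i) at $(f_n,\theta_n)$. Then
\[
\int k_nk_n^\T\,d\mu=\frac14\int_{w_0\le|t|\le\rho}\frac{\Gamma_n(t)}{|t|}\,dt+O(1)
=\frac\Gamma2\log\frac1{w_0}+o(\log n).
\]
Since $\log(1/w_0)=\log n/(2\alpha+1)$, the result follows.
\end{proof}

We can now extend Theorem 1 of Tuo and Wu (2015).

\begin{theorem}\label{th:normal}
Let $3/2\le p<\infty$ and $N=\lceil n/\log n\rceil$. Assume A1--A4 and B1--B3, and if $p\ne2$ assume $\alpha>(d+9-4p)/4$. Let the true process be $\zeta_n$, where $\|\zeta_n-\zeta_0\|_{C^\alpha}\to0$; for instance $\zeta_n=\zeta_0$. Then
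\[
r_{1,n}^{-1}\{\hat\theta_n-\theta^*(\zeta_n)\}\ \xrightarrow{d}\ N(0,\Sigma_p).
\]
If $p>3/2$, then moreover
\begin{equation}\label{linear}
\hat\theta_n-\theta^*(\zeta_n)=(p-1)H_0^{-1}\Big\{\frac1n\sum_{i=1}^ne_i\,|\delta_0(x_i)|^{p-2}g_0(x_i)\Big\}+o_p(n^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
The condition on $\alpha$ gives $r_{2,n}\le n^{-1/2-c}$. Since $p\ge3/2$, we also have $w_0^{\alpha+p-1}=o(r_{1,n})$. Propositions \ref{pr:S} and \ref{pr:newton} therefore give
\[
\hat\theta_n-\theta^*(\zeta_n)=\hat H^{-1}\frac1{|I_0|}\sum_{i\in I_0}e_ik_n(x_i)+o_p(r_{1,n}),
\]
where $k_n$ is formed from $(\hat\zeta,\theta^{(J-1)})$. This pair is independent of the last block $I_0$ and tends to $(\zeta_0,\theta_0)$ in probability. Hence the conclusions of Lemma \ref{le:var} hold in probability. Also $\hat H\to H_0$ in probability and $|I_0|/n\to1$.

For $p>3/2$, replacing $k_n$ by $\varphi'(\delta_0)g_0$ changes the average by a conditionally centered term of variance $o_p(1/n)$. Extending the average to all $n$ observations changes it by a centered term of variance $o(1/n)$. This proves (\ref{linear}) and the limit law. For $p=3/2$ we apply the Lindeberg theorem conditionally on $k_n$. Its condition holds because $Ee_1^2<\infty$ and $\|k_n\|_\infty=o(\sqrt n)$.
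\end{proof}

For $p=2$, the matrices $V$ and $W$ of Tuo and Wu (2015) are $2H_0$ and $W_2$. Thus $\Sigma_2=4\sigma^2V^{-1}WV^{-1}$, and (\ref{linear}) is their expansion, apart from a sign in their display that does not affect the limit. In this case $\hat S$ is the familiar one-step correction. Lemma \ref{le:zero} is not needed, and Lemma \ref{le:S} holds with $\gamma=1$ and no smoothing error. So for $p=2$ the theorem needs only A1--A4 and $\zeta_0\in C^\alpha$ for some $\alpha>0$. This covers every Sobolev space of order greater than $d/2$.

Theorem \ref{th:normal} and Proposition \ref{pr:newton} also allow an emulator that is independent of the physical data and satisfies conditions C1--C2 of Tuo and Wu (2015). These say that its uniform error $\tau_n$, in value and in $\theta$-gradient, is $o_p(n^{-1/2})$. Use the emulator in place of $y^s$, and compute $\hat H$ by difference quotients with step $n^{-1/4}$. By strong convexity $\theta^{(0)}$ moves by $O(\tau_n^{1/2})$. By (\ref{Hhol}) and the bound in (\ref{Slip}), $\hat H$ moves by $O_p(n^{-c})$. A larger $J$ absorbs both changes.

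To control $\hat S$, note that $\tau_n=o_p(w_0)$. Each $a_{j,w}$, $j\ge0$, therefore changes by at most $C\tau_nw^{p-2-j}$, on a set of measure $O(w)$. The variance bounds and Lemma \ref{le:var} are unaffected. The mean of $\hat S$ changes by at most $C\tau_n\sum_{j,w}w^{p-1}(\varepsilon/w)^j=o_p(r_{1,n})$, so the conclusions are unchanged.

\subsection{Semiparametric Efficiency}

Under normal errors $\Sigma_p$ cannot be improved. This includes $p=3/2$, where the optimal variance depends on the smoothness $\alpha$.

\begin{theorem}\label{th:eff}
Let $3/2\le p<\infty$. Assume A1--A4, B1--B3 and normal errors. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For every estimator $T_n$, every $u\in\mathbf R^q$ and every small $\eta>0$,
\[
\liminf_{n\to\infty}\sup_{\zeta\in\cF(\eta)}E_\zeta\,\ell\Big(\frac{u^\T\{T_n-\theta^*(\zeta)\}}{r_{1,n}}\Big)\ge E\ell(Z),
\qquad Z\sim N(0,u^\T\Sigma_pu).
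\]
Under the conditions of Theorem \ref{th:normal}, $\hat\theta_n$ attains this bound as $n\to\infty$ and then $\eta\to0$.
\end{theorem}

\begin{proof}
The last assertion follows because Theorem \ref{th:normal} holds along every sequence $\zeta_n\to\zeta_0$. For the bound, put $v=H_0^{-1}u$ and $\tau^2=v^\T W_pv$. We may assume $\tau>0$. Let
\begin{equation}\label{hn}
k_n=\varphi'_{w_0}(\delta_0)g_0,\qquad h_n=\frac{v^\T k_n}{nr_{1,n}} .
\end{equation}
The decomposition of $\varphi_{w_0}$ gives $\|k_n\|_{C^\alpha}\le C\sum_{w\in\cW}w^{p-2-\alpha}$. This is $O(\sqrt n)$ for $p=3/2$ and $o(\sqrt n)$ for $p>3/2$. Hence $\|h_n\|_{C^\alpha}\to0$, and for each fixed $t$ the process $\zeta_0+th_n$ eventually lies in $\cF(\eta)$. By Lemma \ref{le:var}, $n\|h_n\|_2^2\to\tau^2$ and $\|h_n\|_\infty\le Cw_0^\alpha=o(w_0)$.

The log-likelihood ratio of $\zeta_0+th_n$ to $\zeta_0$ is
\[
\frac t{\sigma^2}\sum_{i=1}^n e_ih_n(x_i)-\frac{t^2}{2\sigma^2}\sum_{i=1}^n h_n(x_i)^2 .
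\]
The second sum tends to $\tau^2$ in probability, since its variance is at most $n\|h_n\|_\infty^2\|h_n\|_2^2\to0$. The first sum is normal given the design. So this family is locally asymptotically normal with information $\tau^2/\sigma^2$.

Next we compute the change in the target. By (\ref{moll}), Taylor's formula and $S(\zeta_0,\theta_0)=0$,
\[
S(\zeta_0+th_n,\theta_0)=t\int k_nh_n\,d\mu+O(w_0^{\alpha+p-1})+O\Big(\int(|\delta_0|+w_0)^{p-3}h_n^2\,d\mu\Big).
\]
By (\ref{basic}), the last integral is at most
\[
w_0^{-1}\|h_n\|_\infty\big\|(|\delta_0|+w_0)^{p-2}\big\|_2\|h_n\|_2\le Cw_0^{\alpha-1}r_{1,n}.
\]
Therefore
\begin{equation}\label{shift}
S(\zeta_0+th_n,\theta_0)=r_{1,n}\{tW_pv+o(1)\}.
\end{equation}
Lemma \ref{le:S} now gives $u^\T\{\theta^*(\zeta_0+th_n)-\theta_0\}/r_{1,n}\to t\tau^2$.

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal family with information $\mathcal I$, if the rescaled target tends to $mt$, it bounds the limiting maximal risk below by the expectation of $\ell$ under $N(0,m^2/\mathcal I)$. Here $m^2/\mathcal I=\sigma^2\tau^2=u^\T\Sigma_pu$.
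\end{proof}

\subsection{Optimal Rates of Convergence}

A lower bound slower than $n^{-1/2}$ requires that the singularity be present.

\begin{itemize}
\item[B4:] There is an interior point $x_0$ of $\Omega$ with $\delta_0(x_0)=0$ and $g_0(x_0)\ne0$.
\end{itemize}

This is automatic when some linear combination of the coordinates of $g_0$ is positive on $\Omega$, for instance when the model has an additive offset. The equation $S(\zeta_0,\theta_0)=0$ then forces $\delta_0$ to change sign.

\begin{theorem}\label{th:rate}
Let $1\le p<\infty$, and assume A1--A4 and B1--B3. For every small $\eta>0$ the following hold, with $r_n=\max(r_{1,n},r_{2,n})$ as in (\ref{rates}).

(i) If $N\asymp n$, then $\hat\theta_n-\theta^*(\zeta)=O_p(r_n)$ uniformly over $\zeta\in\cF(\eta)$.

(ii) If B4 holds and the errors are normal, then for some $c>0$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\inf_{T_n}\sup_{\zeta\in\cF(\eta)}P_\zeta\{|T_n-\theta^*(\zeta)|\ge cr_n\}\ge1/8 .
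\end{equation}
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{pr:newton}. For (ii) it suffices to construct, for $s_n=r_{1,n}$ and for $s_n=r_{2,n}$, a random perturbation $h$ with three properties:
\begin{itemize}
\item[(a)] $\|h\|_{C^\alpha}\le\eta$;
\item[(b)] the mixture of the laws $P_{\zeta_0+h}$ is within total variation $1/4$ of $P_{\zeta_0}$;
\item[(c)] $|S(\zeta_0+h,\theta_0)|\ge cs_n$ with probability at least $1/2$.
\end{itemize}
Indeed, on the event in (c), (\ref{mean}) gives $|\theta^*(\zeta_0+h)-\theta_0|\ge2c's_n$. Suppose $T_n$ errs by at least $c's_n$ with probability at most $\beta$ throughout $\cF(\eta)$. The event $\{|T_n-\theta_0|<c's_n\}$ has probability at least $1-\beta$ under $P_{\zeta_0}$, and at most $1/2+\beta$ under the mixture. So (b) forces $\beta\ge1/8$. For nonrandom $h$, Pinsker's inequality gives (b) when $n\|h\|_2^2\le\sigma^2/4$.

By B3, $\nabla\delta_0(x_0)\ne0$. Near $x_0$ we can therefore use $C^\alpha$ coordinates $(t,z)\in(-2\rho_1,2\rho_1)^d$, where $t=\delta_0(x)$ and $z$ consists of $d-1$ coordinates of $x-x_0$. By B4, some coordinate of $g_0$ or of $-g_0$ is positive there if $\rho_1$ is small. Its product with $d\mu$ is $G(t,z)\,dt\,dz$, where $c\le G\le C$ and $G$ is H\"older with exponent $\min(\alpha-1,1)$. For $h$ supported in this chart,
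\[
|S(\zeta_0+h,\theta_0)|\ge|\mathcal D(h)|,\qquad
\mathcal D(h)=\iint\{\varphi(t+h)-\varphi(t)\}\,G\,dt\,dz .
\]
Below, $\lambda>0$ is a small constant.

First take $s_n=r_{1,n}$. If $p\ge3/2$, then B4 implies $W_p\ne0$. Choose $v$ with $v^\T W_pv>0$, and let $h=\lambda h_n$ with $h_n$ from (\ref{hn}). The bounds following (\ref{hn}) give (a) and (b), and (\ref{shift}) gives (c).

If $p<3/2$, let $A=\lambda w_0^\alpha$ and $h=A\chi(t/w_0)\chi(z/\rho_1)$. Then $\|h\|_{C^\alpha}\le C\lambda$ and $n\|h\|_2^2\le C\lambda^2$. Since $\varphi$ is monotone and $A\le w_0/2$,
\[
\mathcal D(h)\ge c\int_{-w_0/2}^{w_0/2}\{\varphi(t+A)-\varphi(t)\}\,dt\ge cA(w_0/2)^{p-1}\ge c\lambda r_{1,n}.
\]

Now take $s_n=r_{2,n}$, with $p\ne2$. Let $b=n^{-2/(4\alpha+d+1)}$. In $(-\rho_1,\rho_1)^{d-1}$ choose $M\asymp b^{1-d}$ disjoint cubes of side $2b$ with centers $z_m$; for $d=1$, $M=1$. For independent uniform signs $\omega_m$, define
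\[
h_\omega=\lambda b^\alpha\xi(t/b)\sum_{m=1}^M\omega_m\,\chi\Big(\frac{z-z_m}b\Big),\qquad
\xi(u)=\begin{cases}\chi(u-2),&p>1,\\(1+u)\chi(u),&p=1.\end{cases}
\]
The supports are disjoint, so $\|h_\omega\|_{C^\alpha}\le C\lambda$, which gives (a).

Let $\omega'$ be an independent copy of $\omega$. The second moment under $P_{\zeta_0}$ of the mixture likelihood ratio is
\[
E_{\omega,\omega'}\Big\{\int\exp(h_\omega h_{\omega'}/\sigma^2)\,d\mu\Big\}^n
\le\exp\big\{C\lambda^4(n^2Mb^{4\alpha+2d}+nb^{4\alpha+1})\big\}\le\exp(C\lambda^4).
\]
The first inequality uses $e^x\le1+x+x^2$ for $|x|\le1$, and $\cosh x\le e^{x^2/2}$. The second uses $n^2b^{4\alpha+d+1}=1$ and $d<4\alpha$. This gives (b) for small $\lambda$.

Because the supports are disjoint, $\mathcal D(h_\omega)$ is an affine function of $\omega$, and so its law is symmetric about its mean. Property (c) will follow from $|E\mathcal D(h_\omega)|\ge cb^{2\alpha+p-2}=cr_{2,n}$. Writing $h$ for the perturbation with all signs positive,
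\[
E\mathcal D(h_\omega)=\iint\Big\{\frac{\varphi(t+h)+\varphi(t-h)}2-\varphi(t)\Big\}G\,dt\,dz .
\]
If $p>1$, then $b\le t\le3b$ on the support, and $|h|=o(b)$. There $\varphi''(t)=(p-1)(p-2)t^{p-3}$ is nonzero and has constant sign. Hence $|E\mathcal D(h_\omega)|\ge cb^{p-3}\|h\|_2^2\ge c\lambda^2b^{2\alpha+p-2}$.

If $p=1$, fix $z$ in the $m$th cube and put $A=\lambda b^\alpha\chi((z-z_m)/b)=o(b)$. The functions $t+h$ and $t-h$ change sign only at $t_+=-A/(1+A/b)$ and $t_-=A/(1-A/b)$, respectively. The integral over $t$ equals
\[
\int_{t_+}^0G\,dt-\int_0^{t_-}G\,dt=-\frac{2A^2G(0,z)}{b(1-A^2/b^2)}+O(A^{\alpha\wedge2}).
\]
The remainder is $o(b^{2\alpha-1})$, since $\alpha(\alpha\wedge2)>2\alpha-1$ for $\alpha>1$. Integrating over $z$ gives $|E\mathcal D(h_\omega)|\ge c\lambda^2b^{2\alpha-1}$, as required.
\end{proof}

Under the conditions of Theorem \ref{th:rate}(ii), the rate $n^{-1/2}$ is thus attainable locally uniformly if and only if
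\[
p=2,\qquad\text{or}\qquad p>3/2\ \text{ and }\ \alpha\ge(d+9-4p)/4 .
\]

\section{The $L_\infty$ Norm}

We turn to the norm named in the conjecture. In this section $\theta^*$ and condition A2 refer to $p=\infty$. The extreme points of the discrepancy now take the place of its zeros. Condition D1 below is the classical alternation condition of Chebyshev approximation. Condition D2 is used only to remove a logarithm.

\begin{itemize}
\item[D1:] The function $|\delta_0|$ attains its maximum at exactly $q+1$ points $z_0,\dots,z_q$. With $s_i=\sgn\delta_0(z_i)$, the origin is interior to the convex hull of the vectors $a_i=s_ig_0(z_i)$.
\item[D2:] $\alpha>2$, and each $z_i$ is an interior point of $\Omega$ at which $\nabla^2\delta_0$ is nonsingular.
\end{itemize}

\begin{theorem}\label{th:sup}
Let $p=\infty$ and $\alpha>0$. Assume A1--A3, B1 and D1, and put $r_n=n^{-\alpha/(2\alpha+d)}$. For every small $\eta>0$ the following hold.

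(i) For normal errors, the lower bound (\ref{lower}) holds.

(ii) Uniformly over $\cF(\eta)$, $\theta^*(\hat\zeta)-\theta^*(\zeta)=O_p(r_n\log^2n)$.

(iii) Under D2, some estimator has error $O_p(r_n)$ uniformly over $\cF(\eta)$.
\end{theorem}

\begin{proof}
We reduce the problem to finitely many local maxima, as is usual in semi-infinite programming (Hettich and Kortanek, 1993). Let $B_i$ be the intersection of $\Omega$ with a small closed ball centered at $z_i$, and let $m_i(f,\theta)=\max_{B_i}s_i\delta_{f,\theta}$. Given $\beta>0$, take the balls disjoint and so small that $s_i\delta_0>0$ and $|s_ig_\theta-a_i|\le\beta$ on $B_i$ for $\theta$ near $\theta_0$. For $\theta,\theta'$ near $\theta_0$ we then have
\begin{equation}\label{mi}
|m_i(f,\theta')-m_i(f,\theta)+a_i^\T(\theta'-\theta)|\le\beta|\theta'-\theta| .
\end{equation}

Let $f$ be continuous and uniformly close to $\zeta_0$. By A2 all minimizers in (\ref{proj}) are near $\theta_0$, and near $\theta_0$ we have $\|\delta_{f,\theta}\|_\infty=\max_im_i(f,\theta)$. By D1, any $q$ of the $a_i$ are linearly independent. For small $\beta$, (\ref{mi}) shows that any $q$ of the $m_i$ can be decreased simultaneously. So all the $m_i$ are equal at a minimizer.

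Let $\theta,\theta'$ be minimizers for two such functions $f,f'$, and put $\Delta_i=m_i(f',\theta)-m_i(f,\theta)$. The number $m_i(f',\theta')-m_i(f,\theta)$ does not depend on $i$. By (\ref{mi}) it is within $\beta|\theta'-\theta|$ of $\Delta_i-a_i^\T(\theta'-\theta)$. By D1, $v\mapsto\max_ia_i^\T v-\min_ia_i^\T v$ is a norm. For small $\beta$ we conclude that
\begin{equation}\label{osc}
c\,(\max_i\Delta_i-\min_i\Delta_i)\le|\theta'-\theta|\le C\,(\max_i\Delta_i-\min_i\Delta_i).
\end{equation}
In particular the minimizer is unique. Part (ii) follows from (\ref{osc}) and Lemma \ref{le:pilot}.

For (i), take $f=\zeta_0$ and $f'=\zeta_0+h$, where $h(x)=s_0\lambda b_0^\alpha\chi((x-z_0)/b_0)$. Then $\|h\|_{C^\alpha}\le C\lambda$ and $n\|h\|_2^2\le C\lambda^2$. Also $\Delta_0=\lambda r_n$ and the other $\Delta_i$ vanish. By (\ref{osc}) the two targets are at least $c\lambda r_n$ apart, and the testing argument of Theorem \ref{th:rate} applies.

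For (iii), compute $\hat\zeta$ from half of the data and work on the event of Lemma \ref{le:pilot}. Put $h=\zeta-\hat\zeta$ and $\theta=\theta^*(\zeta)$. Consider the three functions
\[
s_i\delta_{\hat\zeta,\theta^*(\hat\zeta)},\qquad s_i\delta_{\hat\zeta,\theta},\qquad s_i\delta_{\zeta,\theta}.
\]
By D2 and (\ref{interp}), they are uniformly strongly concave on $B_i$ when the balls and $\eta$ are small. They differ by $O(\varepsilon)$ uniformly. Hence their gradients, and so their maximizers, differ by $O(\varepsilon^{1-1/\alpha})$. Let $\hat z_i$ maximize the first function. The difference $m_i(\zeta,\theta)-m_i(\hat\zeta,\theta)$ lies between the values of $s_ih$ at the maximizers of the other two. Since $\|\nabla h\|_\infty=O(\varepsilon^{1-1/\alpha})$ and $\alpha>2$,
\[
m_i(\zeta,\theta)-m_i(\hat\zeta,\theta)=s_ih(\hat z_i)+O(\varepsilon^{2-2/\alpha})=s_ih(\hat z_i)+o(r_n).
\]

Let $\hat h_i$ be the average of $K_{b_0}(\hat z_i,x_l)\{y_l-\hat\zeta(x_l)\}$ over the other half of the data. By (\ref{kernel}), $\hat h_i=h(\hat z_i)+O_p(r_n)$. Put $\tilde\zeta=\hat\zeta+\sum_i\hat h_i\pi_i$, where $\pi_i$ is a fixed continuous function equal to one on $B_i$ and to zero on the other balls. Then $m_i(\tilde\zeta,\theta)-m_i(\zeta,\theta)=O_p(r_n)$ for every $i$. By (\ref{osc}), $\theta^*(\tilde\zeta)$ has the required rate.
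\end{proof}

\section{An Example}

Let $\Omega=[-1,1]^d$, $\Theta=[-1,1]$ and $y^s(x,\theta)=\theta$, and let $\zeta_0(x)$ be the first coordinate of $x$. Then $\theta_0=0$ for every $p$. For finite $p$, conditions A2--A4, B1, B3 and B4 hold, with $H_0=1$ and $\Gamma=1/2$. The optimal variances are
\[
\Sigma_p=\frac{\sigma^2(p-1)^2}{2p-3}\quad(p>3/2),\qquad \Sigma_{3/2}=\frac{\sigma^2}{8\alpha+4}.
\]
The first expression equals $\sigma^2$ at $p=2$ and diverges at both ends of $(3/2,\infty)$. With $d=1$ and $\alpha=2$, the $L_3$ projection can be estimated at rate $n^{-1/2}$ with variance $4\sigma^2/3$. This is an explicit counterexample to the conjecture. In the same setting the $L_1$ projection has minimax rate $n^{-2/5}$.

The second threshold appears in higher dimensions. With $d=12$ and $\alpha=13/4$, efficient root-$n$ estimation is possible for every $2\le p<\infty$. For $p=7/4$ the variance bound $\Sigma_p$ is finite, yet the minimax rate is $n^{-25/52}$.

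\section{Concluding Remarks and Further Discussions}

Equivalence to the $L_2$ norm does not decide whether root-$n$ calibration is possible. For sufficiently smooth and nondegenerate discrepancies, the theorem of Tuo and Wu (2015) extends to the $L_p$ norm exactly when $3/2<p<\infty$. For smaller $p$ the target depends too strongly on the true process near the zeros of the discrepancy. For $p=\infty$ it depends on the true process near finitely many points.

Several questions remain open. For finite $p\ne2$ we have not determined the rate when B2 fails, or when the zeros of the discrepancy are degenerate, as they are for a perfect model. For $p=\infty$ we have treated only the alternating case D1. As in Tuo and Wu (2015), the design is uniform and optimality is proved for normal errors. Finally, the estimator uses the value of $\alpha$ and many sample splits. It was built to attain the limits above, and we have not studied its finite-sample behavior.

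\end{document}
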